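# Annealing the winner-take-all Kohonen algorithm: critical depth and evaporation of codewords

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Kohonen's algorithm without neighbours (online k-means) with $m\ge2$ codewords, Gaussian noise and logarithmic cooling. The input law on a cube of $\mathbb R^d$ is arbitrary. If the codewords are reflected in the cube, the distortion tends in probability to its minimum when the cooling constant $c$ is above the critical depth, and does not when $c$ is below it. For fixed $d$, the largest possible critical depth is shown to have the exact order $m^{-3/d}$. Without reflection, codewords can evaporate. For $d\ge3$, all but one are lost with positive probability. On the line, once $c$ exceeds the gain from an $(m+1)$th codeword, the codewords that remain minimize, in the limit, the distortion plus $c/2$ times their number.

*MSC:* 60J60; 62L20; 65C05

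*Keywords:* Simulated annealing; Kohonen algorithm; Vector quantization; Critical depth

## 1. Introduction

A basic task of adaptive learning is to summarize a stream of patterns by a few standard ones. Let $\xi_1,\xi_2,\dots$ be independent samples from a law $\mu$ on $Q=[-1,1]^d$. The distortion of a finite family $x$ of points, called codewords, is
$$U(x)=\int \operatorname{dist}(\xi,x)^2\,\mu(\mathrm d\xi).$$
We write $\#x$ for the size of $x$, and $e_k$ for the least distortion attainable with $k$ codewords.

In the algorithm of Kohonen (1984) without neighbours, each sample attracts the nearest codeword, called the winner. For $x=(x^1,\dots,x^m)$, let $b^i(x,\xi)=2(\xi-x^i)$ if $i$ is the winner, and $b^i(x,\xi)=0$ otherwise. Ties go to the lowest index. To escape from local minima one adds independent standard Gaussian vectors $\zeta_n$:
$$X_{n+1}=X_n+r_nb(X_n,\xi_n)+\sqrt{2r_nT_n}\,\zeta_n. \tag{1.1}$$
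Throughout, $c>0$ and $5/6<\gamma\le1$ are fixed, and
$$r_n=\tfrac12n^{-\gamma},\qquad t_n=3+\sum_{k<n}r_k,\qquad T_n=\frac c{\log t_n}. \tag{1.2}$$
We call (1.1) the *free scheme*. In the *reflected scheme*, every coordinate is folded back into $[-1,1]$ after each step.

Noisy codebook design was tested by Zeger et al. (1992). The convergence theorems of Kushner (1987), Gelfand and Mitter (1991) and Fang et al. (1997) do not cover it, because they need a regular mean drift and a confining potential. Gong et al. (2001) started from this example. They judged (1.1) to be almost useless on account of the discontinuity of $b$, and proposed a finite-state substitute. As in Hajek (1988), their cooling constant must exceed an energy barrier that depends on the unknown law.

For the algorithm without noise, Pagès (1998) and So et al. (2022) give conditions for convergence to critical points. Lim et al. (2022) allow discontinuous stochastic gradients, under continuity in the mean. Fournier and Tardif (2021) and Fournier et al. (2021) treat annealing with smooth potentials that tend slowly to infinity. Here the mean drift may be discontinuous, and $U$ stays bounded when a codeword goes to infinity.

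This leaves two questions. How large must $c$ be? And what does (1.1) converge to? Define the *critical depth*
$$c^*(\mu,m)=\sup_{x\in Q^m}\ \inf_{p}\ \big(\max\nolimits_p U-U(x)\big),$$
where $p$ runs over the continuous paths in $Q^m$ from $x$ to a minimizer of $U$.

We prepare two statements before the theorem. Part (a) of the first is due to Homma (1952), and part (b) follows from Bollobás and Leader (1991).

**Proposition 1.1.** (a) *Let $f_1,f_2$ be continuous maps of $[0,1]$ into itself that fix $0$ and $1$ and are constant on no interval. Then $f_1\circ g_1=f_2\circ g_2$ for some continuous maps $g_1,g_2$ of $[0,1]$ into itself that fix $0$ and $1$.*

(b) *If $A$ contains at most half of the grid $\{1,\dots,\ell\}^d$, then at least $\#A/\ell$ edges join $A$ to its complement.*

Adding a point never increases $U$. Hence a codeword on which an upper bound does not rely may be moved anywhere. We call such a codeword *spare*.

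**Lemma 1.2.** *Any family $x$ of $k\ge4$ points of $Q$ can be moved in $Q$, keeping $U\le U(x)$, to a position in which $k-1$ of the points have distortion at most $U(x)+C_dk^{-1-2/d}$. In particular, $e_m-e_{m+1}\le C_dm^{-1-2/d}$.*

**Proof.** Freeze the Voronoi cells and move each codeword straight to the centroid of its cell. At least $k/2$ cells have mass at most $2/k$. Two of their codewords are within distance $C_dk^{-1/d}$. Assign both cells to one of these two codewords. □

**Main Theorem.** *Let $m\ge2$, let $\mu$ be any law on $Q$, and assume (1.2). The initial state is arbitrary.*

(1) *For the reflected scheme, $U(X_n)\to e_m$ in probability if $c>c^*(\mu,m)$. This convergence fails if $c<c^*(\mu,m)$.*

(2) *There is a constant $C_d$, depending only on $d$, such that*
$$C_d^{-1}m^{-3/d}\le\sup_\mu c^*(\mu,m)\le C_dm^{-3/d}.$$
*If $d=1$, then $c^*(\mu,m)\le e_m-e_{m+1}$.*

(3) *Consider the free scheme with $d=1$ and $c>e_m-e_{m+1}$. Let $X_n^\circ$ be the family of its codewords lying in $[-2,2]$. Then, in probability,*
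$$U(X_n^\circ)+\frac c2\,\#X_n^\circ\ \longrightarrow\ \min_{1\le k\le m}\Big(e_k+\frac c2\,k\Big),$$
*and every other codeword is at distance $t_n^{1/2+o(1)}$ from the origin.*

(4) *For the free scheme with $d\ge3$ and any $c>0$, with positive probability $m-1$ codewords tend to infinity.*

**Remark 1.1.** By (1) and (2), the reflected scheme with $c=2C_dm^{-3/d}$ finds an optimal codebook for every law, and no smaller order of $c$ does so. For comparison, $e_m$ has order $m^{-2/d}$ for the uniform law. The extra factor $m^{-1/d}$ is a ratio of surface to volume.

**Remark 1.2.** On the line $e_k$ is convex in $k$. So if $\mu$ has at least $m$ support points, the interval
$$e_m-e_{m+1}<c<2(e_{m-1}-e_m)$$
is nonempty. For $c$ in this interval, the free scheme keeps all its codewords and $U(X_n)\to e_m$. For $c>2(e_{m-1}-e_m)$ it finds an optimal codebook of smaller size. The price $c/2$ per codeword is the temperature times the entropy of a free Brownian particle.

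**Remark 1.3.** The bound $e_m-e_{m+1}$ cannot be multiplied by any constant below $1$. Take $m=2$ and masses $2q,1-3q,q$ at $-1,0,1$, with $q\to0$. Then $e_2-e_3\sim q$ and $U(0,1)=2q$. Every path from $(0,1)$ to a minimizer meets the line $x^1=-x^2$, on which $U\ge(3-o(1))q$.

Thus the discontinuity of $b$ is harmless, whereas the lack of confinement changes the limit. Part (1) extends a criterion that is classical for smooth potentials, and part (4) is elementary. The main contributions are (2) and (3).

## 2. Proof of the Main Theorem

We study the landscape first and the dynamics afterwards. Several ideas are borrowed. Exchange of segments on the line is the Monge argument of Aggarwal et al. (1994). The separating sphere in Lemma 2.2 comes from Bhattiprolu and Har-Peled (2016). Hybrid codebooks were used to analyse local search by Cohen-Addad et al. (2016) and Friggstad et al. (2016). Lemma 2.6 uses Girsanov's formula as in Dalalyan (2017). Lemma 2.9 follows Holley et al. (1989); its exponential estimate is a form of the identity of Jarzynski (1997).

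Up to Proposition 2.4, the constants $C$ depend only on $d$.

Let $d=1$, and let $x,z$ be two finite families. List all their points in increasing order, breaking ties arbitrarily. Whenever two consecutive points belong to the same family, cut the line at their midpoint. This divides the points into alternating *blocks* $B$, and the line into intervals $I_B$. Put
$$n_B=\#(z\cap B)-\#(x\cap B)\in\{-1,0,1\},\qquad \Delta_B=\int_{I_B}\big(\operatorname{dist}(\xi,z)^2-\operatorname{dist}(\xi,x)^2\big)\,\mu(\mathrm d\xi).$$
Let $x^B$ be $x$ with its points in $B$ replaced by those of $z$, and define $z^B$ symmetrically.

We use the following fact.

(S) Each of the two points adjacent to a cut is at least as close to $\xi$ as any point separated from $\xi$ by that cut.

At each cut bounding $B$, the family $x^B$ contains one of the two adjacent points. So $\operatorname{dist}(\xi,x^B)$ is at most $\operatorname{dist}(\xi,z)$ on $I_B$, and at most $\operatorname{dist}(\xi,x)$ elsewhere. Hence
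$$U(x^B)\le U(x)+\Delta_B,\qquad U(z^B)\le U(z)-\Delta_B,\qquad \sum_B\Delta_B=U(z)-U(x). \tag{2.1}$$
If $x,z$ are optimal of sizes $k-1,k+1$, some block has $n_B=1$. Then (2.1) gives $2e_k\le e_{k-1}+e_{k+1}$, the convexity used in Remark 1.2.

**Lemma 2.1.** *Let $d=1$, $\kappa\ge0$, and let $z$ minimize $U(z)+\kappa\,\#z$ over all finite families.*

(a) *If $n_B\le0$, one can pass from $x$ to $x^B$ keeping $U\le U(x)+\kappa$. If $n_B=-1$, one codeword is left spare.*

(b) *If $n_B=1$ and a spare codeword is available, one can pass from $x$ to $x^B$ keeping $U\le U(x)$.*

(c) *If $n_B=-1$ and $n_{B'}=1$, both blocks can be replaced without a spare codeword, keeping $U\le U(x)+\kappa$. The final distortion is at most $U(x)+\Delta_B+\Delta_{B'}$.*

**Proof.** Reversing the line if necessary, we may assume that a block with $n_B\le0$ reads $x_1\le z_1\le x_2\le\cdots$. A block with $n_B=1$ reads $z_0\le x_1\le z_1\le\cdots$; in this case first bring the spare codeword to $z_0$. Then slide $x_1$ to $z_1$, next $x_2$ to $z_2$, and so on.

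Let $h$ be the configuration when the $j$th sliding point is at $u\in[x_j,z_j]$. Let $h'$ be $z$ with the points $z_i\in B$, $i<j$, replaced by $x_1,\dots,x_j$. Both $h$ and $h'$ contain a point adjacent to the left cut of $B$, if there is such a cut. We distinguish three regions.

- To the left of $I_B$, (S) gives $\operatorname{dist}(\xi,h)\le\operatorname{dist}(\xi,x)$ and $\operatorname{dist}(\xi,h')\le\operatorname{dist}(\xi,z)$.
- For $\xi\ge u$ the same inequalities hold, because $u\in h$ and $x_j\in h'$ are at least as close as the points removed.
- For $\xi\in I_B$ with $\xi<u$, we have $\operatorname{dist}(\xi,h)\le\operatorname{dist}(\xi,z)$ and $\operatorname{dist}(\xi,h')\le\operatorname{dist}(\xi,x)$. Use (S) on the left, and the points $u\in h$, $z_j\in h'$ on the right.

Therefore
$$U(h)\le U(x)+U(z)-U(h')\le U(x)+\kappa(\#h'-\#z).$$
The last bracket equals $1$ if $n_B\le0$ and $0$ if $n_B=1$. In the same way, (2.1) gives $U(x^B)\le U(x)+\kappa$. This proves (a) and (b).

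In (c), $B$ begins and ends with points of $x$, and $B'$ with points of $z$. So a point of $x$ outside both blocks lies between them. This point does not move, and so the changes of $U$ on its two sides add. Apply (a) to $B$ and then (b) to $B'$. □

In higher dimension, cuts are replaced by sets of guard points.

**Lemma 2.2.** *Let $d\ge2$, and let $P\subset\mathbb R^d$ consist of $N$ points. There are an ordering $p_1,\dots,p_N$ of $P$, Borel sets $\emptyset=\Omega_0\subset\dots\subset\Omega_N=\mathbb R^d$, and sets $\Gamma_k$ of at most $CN^{1-1/d}$ points, such that*
$$\operatorname{dist}(\xi,\Gamma_k)\le|\xi-p_j|\qquad\text{if }\ \xi\in\Omega_k,\ j>k,\quad\text{or if }\ \xi\notin\Omega_k,\ j\le k.$$

**Proof.** Choose $A=A(d)$ so that $A/2$ balls of radius $1/2$ cover a ball of radius $2$. For $N\le A$ take $\Gamma_k=P$.

Otherwise, take a smallest closed ball containing at least $N/A$ points, and let $r>0$ be its radius. Every concentric ball $S$ with radius in $[r,2r]$ contains between $N/A$ and $N/2$ points. Put $\delta=N^{-1/d}$. By averaging, we can choose $S$ so that at most $2\delta N$ points lie within $\delta r$ of $\partial S$. Let $\Gamma$ consist of these points and a $\delta r$-net of $\partial S$, so that $\#\Gamma\le CN^{1-1/d}$.

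Every point of $\partial S$ is at least as close to $\Gamma$ as to $P$. Considering the segment from $\xi$ to $p$, we get $\operatorname{dist}(\xi,\Gamma)\le|\xi-p|$ whenever exactly one of $\xi$ and $p\in P$ lies in $S$.

Apply the lemma inductively to $P'=P\cap S$ and $P''=P\setminus S$, and list $P'$ first. Use the sets $S\cap\Omega_k'$ with guards $\Gamma\cup\Gamma'_k$, followed by the sets $S\cup\Omega_k''$ with guards $\Gamma\cup\Gamma_k''$. The required inequality is inherited. The number of guards is bounded by a geometric series. □

**Proposition 2.3.** *The upper bounds in part (2) hold.*

**Proof.** Let $x\in Q^m$, and let $z\in Q^m$ be a minimizer.

Suppose $d=1$ and put $\kappa=e_m-e_{m+1}$. By convexity, $z$ satisfies the hypothesis of Lemma 2.1. Pair the blocks having $n_B=1$ with those having $n_B=-1$. There are at most $2m$ blocks. So by (2.1), replacing some pair, or some block with $n_B=0$, lowers $U$ by at least $(U(x)-e_m)/(2m)$. The barrier is at most $\kappa$. By iteration and compactness we come arbitrarily close to a minimizer. Thus $c^*\le\kappa$, and $\kappa\le Cm^{-3}$ by Lemma 1.2.

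Suppose $d\ge2$. Let $s=\lceil Cm^{1-1/d}\rceil$ bound the number of guards for $N\le2m$, and put $m'=m-4s-4$. We may assume $m'\ge m/2$, since bounded $m$ is trivial. Lemma 1.2 reduces $x,z$ to families $x',z'$ of size $m'$, the other codewords being spare. Each reduction raises $U$ by at most
$$Csm^{-1-2/d}\le Cm^{-3/d}.$$
After an arbitrarily small move, the $2m'$ points are distinct. Apply Lemma 2.2 to them. Projecting the guards onto $Q$ only brings them closer to the data.

For $k\le l$, define the *hybrid* $h$ of the interval $(k,l]$. It consists of the points of $z'$ with index in the interval, the points of $x'$ with index outside it, and $\Gamma_k\cup\Gamma_l$. Exchanging $x'$ and $z'$ defines the hybrid $h'$ of the complementary set of indices. On $\Omega_l\setminus\Omega_k$ we have $\operatorname{dist}(\xi,h)\le\operatorname{dist}(\xi,z')$, and elsewhere $\operatorname{dist}(\xi,h)\le\operatorname{dist}(\xi,x')$. The symmetric inequalities hold for $h'$. So
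$$U(h)+U(h')\le U(x')+U(z'). \tag{2.2}$$

Place the indices on a circle, so that every arc has a hybrid. Let $F(k)$ be the number of points of $z'$ minus the number of points of $x'$ among $p_1,\dots,p_k$. Interpolate $F$ linearly on the circle. By Proposition 1.1(a), two markers can travel from a minimum of $F$ to a maximum, along opposite sides of the circle, with equal values of $F$ throughout.

Rounding their positions gives a sequence of arcs, from the empty arc to the full circle, whose endpoints move by at most one at each step. In each arc the numbers of points of $x'$ and $z'$ differ by at most $2$. Both hybrids in (2.2) then have at most $m'+2s+2\le m$ points. Hence $U(h')\ge e_m$, and
$$U(h)\le U(x')+U(z')-e_m\le U(x)+Cm^{-3/d}.$$

The union of two consecutive hybrids has at most $m$ points. So we pass from one to the next by moving spare codewords only. The last hybrid contains $z'$, and reversing the reduction of $z$ leads to a minimizer. □

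**Proposition 2.4.** *The lower bound in part (2) holds.*

**Proof.** We normalize masses and lengths at the end.

First put unit masses at $0,1,\dots,m$ on a line, and lower the last mass slightly. The codebook $(1/2,2,\dots,m)$ is then not optimal. Its cells do not change before some codeword has moved by $1/4$, and by then $U$ has risen by at least $1/20$. After normalization, $c^*\ge m^{-3}/C$. This settles $d=1$, and bounded $m$ in every dimension.

*The law.* Let $d\ge2$ and let $m$ be large. Let $\ell$ be the largest even integer with $\frac32\ell^d\le m$. Put $\Lambda=\{1,\dots,\ell\}^d$, $\tau=1/(100d)$ and $u=\tau(1,\dots,1)$. Write $\iota_k$ for the unit vectors. The law has three kinds of atoms:

- a *dipole*, made of two unit masses at $v\pm u$, for each site $v\in\Lambda$;
- a *light* atom of mass $w$ at the midpoint of each edge of $\Lambda$;
- $m-\frac32\ell^d$ *isolated* unit masses at distinct sites of $\Lambda+2\ell\iota_1$.

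Call a set of atoms *regular* if it is a dipole, an isolated atom, or an atom $v\pm u$ together with some (possibly none) of the $d$ light atoms $v\pm\iota_k/2$ of the same sign. A set of the last kind is *full* if it has all $d$ light atoms.

*Prices.* Let $0<\varepsilon<\tau/4$; the mass $w$ will be small in terms of $\varepsilon$ and $d$. Put $\alpha=|\iota_1/2-u|^2+\varepsilon$, so that $\alpha\le1/4-\tau/2$. Give each atom $a$, of mass $w_a$, a price $y_a$. It equals $w\alpha$ for light atoms, $y$ for dipole atoms and $y_0$ for isolated atoms. For a set $S$ of atoms and a point $p$, define
$$D(S,p)=y_0+\sum_{a\in S}\big(w_a|a-p|^2-y_a\big).$$
Choose $y,y_0$ so that $\min_pD(S,p)=0$ for dipoles and for full sets. This means
$$2y-y_0=2|u|^2,\qquad y_0-y=d\varepsilon w+O(w^2).$$
For any Voronoi partition $(S_i)$ of the atoms by $x$,
$$U(x)=U_0+\sum_iD(S_i,x^i),\qquad U_0=\sum_ay_a-my_0. \tag{2.3}$$

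We claim that, for some $\rho_1=\rho_1(d)>0$,
$$0\le\min_pD(S,p)\le2d\varepsilon w\ \text{ if $S$ is regular},\qquad D(S,p)\ge\rho_1w\,\#S\ \text{ otherwise}. \tag{2.4}$$

The unit masses of $S$ within $1/4$ of $p$ belong to one site, and their terms together with $y_0$ have a nonnegative sum. Every other unit mass contributes at least $1/20$. All but $C$ light atoms contribute at least $w/2$, and each contributes at least $-w$. So $D\ge w\,\#S/2-Cw$. For irregular $S$ it therefore suffices to prove $D\ge w/C$.

This is now clear if $S$ has no unit mass, or has unit masses from two sites. Otherwise let $p_0$ be the centroid of its unit masses. Then $D\ge w$ unless $|p-p_0|\le C\sqrt w$. For such $p$, a light atom that a regular set with these unit masses may contain contributes $-\varepsilon w+O(w^{3/2})$. Any other light atom contributes at least $\tau w/4$. Hence an irregular set has $D\ge\tau w/4-O(w^{3/2})$. A regular set with one dipole atom and $j<d$ light atoms has $\min_pD=(d-j)\varepsilon w+O(w^{3/2})$. This proves (2.4).

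*Two phases.* Give two codewords to each even dipole, and one to each odd dipole and each isolated atom. Attach the light atoms to the even sites, and place the codewords at the centroids. The resulting codebook $x^{\rm even}$ has regular Voronoi cells, and only cells at the boundary of $\Lambda$ contribute to the sum in (2.3). So
$$U(x^{\rm even})\le U_0+C\varepsilon w\ell^{d-1},$$
and likewise for $x^{\rm odd}$.

Let $q=\rho_2\ell^{d-1}$ and $\mathcal K=\{U\le U_0+\rho_1wq\}$. In any Voronoi partition by $x\in\mathcal K$, at most $q$ atoms lie in irregular cells. Set $\sigma_v=1$ if the two atoms of the dipole $v$ lie in different regular cells, and $\sigma_v=0$ otherwise. Counting codewords gives $\sum_v\sigma_v\le\ell^d/2+q$. If $\sigma$ vanishes at both ends of an edge, then its light atom or an atom at one of its ends lies in an irregular cell. So there are at most $Cq$ such edges.

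Choose a perfect matching of each of the $2d$ faces of $\Lambda$. Let $\omega_e$ be one plus the number of these matchings containing the edge $e$. The weights at every site sum to $2d$, so
$$\sum_{e=vv'}\omega_e(\sigma_v+\sigma_{v'}-1)=2d\Big(\sum_v\sigma_v-\ell^d/2\Big)\le2dq.$$
Thus at most $Cq$ edges have $\sigma=1$ at both ends. Apply Proposition 1.1(b) to the set where $\sigma$ agrees with the even checkerboard. For small $\rho_2=\rho_2(d)$, it shows that $\sigma$ agrees with one of the two checkerboards on nine tenths of $\Lambda$. Call that checkerboard the type of the partition.

Reassigning one atom changes $\sigma$ at no more than four sites. So all Voronoi partitions by the same $x$ have the same type. Hence $\mathcal K$ is the disjoint union of two closed sets, one for each type. Choose $\varepsilon$, and then $w$, so that $x^{\rm even}$ and $x^{\rm odd}$ have $U\le U_0+\rho_1wq/4$.

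Finally, perturb the masses by an arbitrarily small amount so that the optimal partition is unique. This is possible because the costs of different partitions are different rational functions of the masses. All minimizers now have the same type. From the checkerboard codebook of the other type, a path to a minimizer must leave $\mathcal K$. It therefore climbs by at least $\ell^{d-1}/C$. Normalizing masses and lengths divides $U$ by at most $C\ell^{d+2}$, so $c^*\ge\ell^{-3}/C$. □

We turn to the dynamics. Constants may now depend on $d,m,c,\gamma$.

**Lemma 2.5.** *For the free scheme with any $m\ge1$, put $R_n=\min_i|X_n^i|$. There is a constant $L_0$ such that $\limsup R_n\le L_0$ almost surely.*

**Proof.** Divide the steps into consecutive windows, each with total gain $\sum r_n\in[1,2]$. Take $M$ large. By (1.2) and the Borel–Cantelli lemma, in all late windows every sum of consecutive noise terms has norm at most $M$. In such a window, summation by parts gives
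$$|X^i_{n'}|\le\Pi\,|X_n^i|+\sqrt d+M\qquad(n\le n'),$$
where $\Pi$ is the product of $1-2r_k$ over the steps $k\in[n,n')$ won by $i$. So $R$ rises by at most $\sqrt d+M$ within the window.

Some codeword wins steps of total gain at least $1/m$. At its first win, say at step $n$, its norm is at most $R_n+2\sqrt d$. Hence $R_{\rm end}\le e^{-2/m}R_{\rm start}+C$, and the lemma follows. □

For the free scheme, fix $L>L_0+2\sqrt d+3+c$. From now on we replace $\operatorname{dist}(\xi,x)$ by $\min(L,\operatorname{dist}(\xi,x))$ in $U$, and set $b=0$ when this distance is at least $L$. By Lemma 2.5, the truncation is almost surely inactive from some step on. It does not change $e_k$ for $k\ge1$. Inequalities (2.1) and Lemma 2.1 remain valid, also for empty $x$, since their proofs only compare distances.

For the reflected scheme, let $f$ be the $4$-periodic folding map. The scheme has the law of the image under $f$ of (1.1) on the torus $(\mathbb R/4\mathbb Z)^{md}$, with potential $U\circ f$ and drift $f'\cdot(b\circ f)$, coordinate by coordinate. We keep the letters $U,b$ for these.

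In both cases $U$ is now bounded and Lipschitz, $b$ is bounded, and $\bar b=\mathbf Eb(\cdot,\xi)$ equals $-\nabla U$ almost everywhere. Put $T(s)=T_n$ on $[t_n,t_{n+1})$, and let
$$\mathrm dZ_s=\bar b(Z_s)\,\mathrm ds+\sqrt{2T(s)}\,\mathrm dW_s.$$

**Lemma 2.6.** *Start the scheme at step $n_0$, and $Z$ at time $t_{n_0}$, from the same point. The total variation distance between the laws of $(X_n)_{n\ge n_0}$ and $(Z_{t_n})_{n\ge n_0}$ tends to $0$ as $n_0\to\infty$, uniformly in that point.*

**Proof.** We compare both with the Euler scheme that has drift $\bar b$. By Pinsker's inequality, it suffices to bound two relative entropies.

Let $\eta,\eta'$ be independent copies of $b(x,\xi)-\bar b(x)$. The $\chi^2$-divergence of one step of (1.1) from one Euler step is
$$\mathbf E\exp\big(r_n\langle\eta,\eta'\rangle/(2T_n)\big)-1\le C(r_n/T_n)^2,$$
which is summable.

By Girsanov's formula, the entropy of $Z$ relative to the Euler scheme is at most
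$$\sum_{n\ge n_0}\frac1{4T_n}\int_{t_n}^{t_{n+1}}\mathbf E|\bar b(Z_s)-\bar b(Z_{t_n})|^2\,\mathrm ds. \tag{2.5}$$
The terms with $t_n<t_{n_0}+T_n^2$ contribute $O(T_{n_0})$.

For the other terms, put $\delta=r_n^{2/5}$. Let $E_\xi$ be the set of states for which two of the numbers $L,|x^1-\xi|,\dots,|x^m-\xi|$ are at most $L+2\delta$ and differ by at most $2\delta$. On the torus, include also the states with a coordinate within $\delta$ of a fold. From a state outside $E_\xi$, a displacement of size $\delta$ changes $b(\cdot,\xi)$ by at most $2\delta$.

If the drift is removed on $[t_n-T_n^2,t_n]$, then $E_\xi$ has probability at most $C\delta T_n^{-3d/2}$ at time $t_n$. The Girsanov density for this removal has bounded second moment. By the Cauchy–Schwarz and Chebyshev inequalities, the expectation in (2.5) is at most
$$C\big(\delta^2+r_n/\delta^2+\delta^{1/2}T_n^{-d}\big)\le Cr_n^{1/5}T_n^{-d}.$$
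Since $\gamma>5/6$, the series $\sum r_n^{6/5}T_n^{-d-1}$ converges. □

Fix a large time $t$. For the free scheme on the line, define
$$\theta_i(x)=\frac{\log(1+|x^i|)}{\log t},\qquad H(x)=H_t(x)=U(x)+c\sum_i\big(\tfrac12-\theta_i(x)\big).$$
On the torus, put $\theta_i=0$ and $H=U$.

For $a\in\mathbb R$ and $\varepsilon>0$, let $\varphi=\psi(H)\chi(\max_i\theta_i)$. Here $\psi$ rises linearly from $0$ to $1$ on $[a,a+\varepsilon]$, and $\chi$ falls linearly from $1$ to $0$ on $[3/4,1]$. Both are constant elsewhere.

**Lemma 2.7.** *Fix $a,\varepsilon$ and $\delta>0$. Let $v(x)=\mathbf E[\varphi(Z_{s'})\mid Z_s=x]$, where $t\le s\le s'\le3t$. The following hold as $t\to\infty$, uniformly in $s,s'$ and in the region $\max_i\theta_i\le1$.*

(a) *If $H(x)\le a-\delta$, then $v(x)\to0$.*

(b) *Suppose $s'-s\ge t$. Let $x,x'$ be joined by a path on which only the codewords of a set $I$ move, and on which*
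$$H+2c\max_{i\in I}\theta_i\le a+c-\delta.$$
*Then $v(x)-v(x')\to0$.*

**Proof.** We treat the line. On the torus, replace every factor $1+|x^i|$ by $1$ and use only the first coupling below. The measure
$$\pi(\mathrm dx)=t^{-H(x)/c}\prod_i(1+|x^i|)^{-1}\,\mathrm dx$$
is a constant multiple of $t^{-U/c}\,\mathrm dx$, and $\int\varphi^2\,\mathrm d\pi\le t^{-a/c+o(1)}$.

*Energy bounds.* While $T$ is constant, the semigroup of $Z$ is self-adjoint in $L^2(e^{-U/T}\mathrm dx)$, with Dirichlet form $T\int|\nabla v|^2e^{-U/T}\mathrm dx$. It decreases both the squared norm and the form. The squared norm decreases at twice the value of the form. Since $U$ is bounded, and the variation of $1/T$ on $[t,3t]$ is bounded, all the changes of weight together cost a constant factor. Therefore
$$\int v^2\,\mathrm d\pi\le t^{-a/c+o(1)},\qquad \int|\nabla v|^2\,\mathrm d\pi\le t^{-1-a/c+o(1)}\ \text{ if }s'-s\ge t. \tag{2.6}$$

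*Regularity.* Put $\varrho=(\log t)^{-3}$. Let $K(x)$ be the box centred at $x$ with half-sides $\varrho(1+|x^i|)$. Then $\pi(K(x))=t^{-H(x)/c+o(1)}$, and the density of $\pi$ varies on $K(x)$ by a bounded factor. We show that $v$ oscillates by $o(1)$ on $K(x)$, changing one starting coordinate at a time.

If $|x^i|\le2(L+1)$, add to the path the initial difference, reduced linearly to zero during time $\varrho$. The relative entropy of the shifted process with respect to the diffusion from the new point is $O(\varrho\log t)=o(1)$. The shift changes $\varphi$ by $o(1)$.

If $|x^i|>2(L+1)$, this codeword does not interact with the others near its starting point. Couple its two copies by reflection. With probability $1-O(\sqrt\varrho)$ they meet before either has moved by $\sqrt\varrho\,|x^i|$. Until then, the two values of $\varphi$ differ by $o(1)$.

*Conclusion.* We may thus replace $v(x)$ by its Lebesgue average $\bar v(x)$ over $K(x)$. The first bound in (2.6) gives $\bar v(x)^2\le t^{(H(x)-a)/c+o(1)}$, which proves (a).

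Let $y,y'$ be points of the path in (b), with $y'\in K(y)$. Differentiate $\bar v$ along the segment between them. The second bound in (2.6) gives
$$|\bar v(y)-\bar v(y')|^2\le t^{2\max_I\theta_i(y)-1+(H(y)-a)/c+o(1)}\le t^{-\delta/c+o(1)}.$$
In the coordinates $\operatorname{sign}(x^i)\log(1+|x^i|)$, the region is covered by $t^{o(1)}$ cubes of side $\varrho/10$. After erasing loops, $t^{o(1)}$ such steps lead from $x$ to $x'$. This proves (b). □

On the line, put
$$\lambda=c/2,\qquad G(x)=U(x)+\lambda\,\#x,\qquad G^*=\min_{1\le k\le m}(e_k+\lambda k).$$
Let $J=[-L-1,L+1]$, and let $x_J$ be the family of codewords of $x$ in $J$. A codeword outside the interior of $J$ has no effect on $U$. Hence
$$H(x)-G^*=\big(G(x_J)-G^*\big)+c\sum_{x^i\notin J}\big(\tfrac12-\theta_i\big)+o(1). \tag{2.7}$$

**Proposition 2.8.** *Let $d=1$ and $c>e_m-e_{m+1}$. For the free diffusion, from any starting point and time, $\mathbf P(H_t(Z_t)>a)\to0$ for every $a>G^*$.*

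**Proof.** Put $\kappa=\max(\lambda,e_m-e_{m+1})$, so that $\kappa<c$. By convexity of $e_k$, some $z\subset[-1,1]$ has $\#z\le m$ and $G(z)=G^*$, and also minimizes $U(z)+\kappa\,\#z$ over all finite families. (If $\kappa>\lambda$, take an optimal codebook of size $m$.)

Outside $[-1,1]$ the drift never points outwards. So Itô's formula shows that $\mathbf E((|Z^i_s|-1)^+)^2$ grows at rate at most $2T(s)$. In particular $Z_t/\sqrt{t/\log t}$ is tight.

Let $q(a)=\limsup_t\mathbf P(H_t(Z_t)>a)$ and $a^*=\inf\{a:q(a)=0\}$. Since $H$ is bounded above, $a^*<\infty$. Suppose that $a^*>G^*$. Put
$$g=\frac{a^*-G^*}{4m},\qquad\delta=\frac{\min(g,\,c-\kappa)}{10},$$
and choose a continuity point $a\in(a^*-\delta,a^*)$ of the monotone function $q$. Then $q(a)>0$. With this $a$ and any $\varepsilon>0$, let $v(s,x)=\mathbf E[\varphi(Z_{3t})\mid Z_s=x]$.

*Step 1.* We claim that $v(s,x)\to0$, uniformly over $s\in[t,2t]$ and over those $x$ with $\max_j\theta_j\le1/2$ that satisfy one of the following.

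- (A) All codewords lie in $J$, and $H(x)\le a+3\delta$. In this case put $y=x$.
- (B) Some $x^i$ is an endpoint of $J$, and the family $y$ of the other $m-1$ codewords has $H(y)\le a+3\delta$.

By Lemma 2.7, it suffices to reach $\{H\le a-\delta\}$ by a bounded number of paths admissible in part (b) of that lemma. Note that $H+2c\theta_j$ increases when a codeword $j$ moves outwards beyond $J$. For such a path, only the endpoint needs checking.

If $H(y)\le a-\delta$, there is nothing to do in case (A). In case (B) we move $x^i$ out to $\theta_i=1/2$.

Assume now that $H(y)>a-\delta$. Form the blocks of $y_J$ and $z$. By (2.1),
$$G(y_J)-G^*=\sum_B(-\Delta_B-\lambda n_B).$$
In case (A) we have $\#y_J\ge\#z$. We then pair each block having $n_B=1$ with a different block having $n_B=-1$, and merge their terms. In both cases, (2.7) writes $H(y)-G^*$ as a sum of at most $3m$ terms, up to $o(1)$. One of these terms is at least $g$.

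Suppose that this term belongs to an unpaired block with $n_B=1$. Then we are in case (B), and we apply Lemma 2.1(b) with $x^i$ as the spare codeword. On the path $H\le a+3\delta+\lambda+o(1)$, and at its end $H\le a+3\delta-g+o(1)$. This suffices.

For any other term in case (B), first move $x^i$ out to $\theta_i=1/2-4\delta/c$. This is admissible, because
$$H+2c\theta_i=H(y)+\tfrac c2+c\theta_i\le a+c-\delta.$$
Now $H\le a+7\delta$ in both cases. If the large term belongs to a block or a pair, apply Lemma 2.1(a) or (c). On this path $H\le a+7\delta+\kappa+o(1)\le a+c-\delta$.

If this leaves a spare codeword $j$, or if the large term belongs to a codeword $j$ outside $J$, move $j$ out to $\theta_j=1/2$. In every case the final value of $H$ is at most $a+7\delta-g+o(1)\le a-\delta$. This also shows that the last outward move is admissible. The claim is proved.

*Step 2.* Fix $M$. We claim that there is $p>0$, independent of $\varepsilon$, such that for large $t$
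$$v(t,x)\le1-p\qquad\text{if }|x|\le M\sqrt{t/\log t}\ \text{ and }\ H(x)\le a+\delta. \tag{2.8}$$
If all codewords lie in $J$, this follows from case (A).

Otherwise take $x^i\notin J$. Until the time $\tau$ at which it reaches $J$, this codeword is a time-changed Brownian motion. The others follow an independent diffusion $Y$ with $m-1$ codewords. We have $\mathbf P(\tau\le2t)\ge2p$ for some $p=p(M,c)>0$.

Initially $H(Y_t)\le a+\delta$. Apply Lemma 2.7(a) to $Y$, with $(a+2\delta,\delta)$ in place of $(a,\varepsilon)$. Together with the second moment bound, it shows that
$$\mathbf P\big(H(Y_s)\le a+3\delta,\ \max\nolimits_j\theta_j(Y_s)\le\tfrac12\big)\to1,$$
uniformly in $s\in[t,2t]$. By independence, case (B) holds at a time $\tau\le2t$ with probability at least $2p-o(1)$. The strong Markov property gives (2.8).

*Step 3.* Choose $M$ so that $\mathbf P(|Z_t|>M\sqrt{t/\log t})\le q(a)/2$ for large $t$. We have $q(a+\delta)=0$. By Lemma 2.7(a), $v(t,x)\to0$ where $H(x)\le a-\varepsilon$. Also $H_{3t}-H_t=o(1)$ where $\max_j\theta_j\le1$. Thus (2.8) yields
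$$q(a+2\varepsilon)\le\limsup_t\mathbf Ev(t,Z_t)\le(1-p)\,q(a-\varepsilon)+p\,q(a)/2.$$
Letting $\varepsilon\to0$ gives $q(a)\le(1-p/2)q(a)$, a contradiction. □

**Lemma 2.9.** *On the torus, fix $x_0$ and $D>c$. Start $Z$ at time $t_{n_0}$ from the uniform law on the ball of radius $T_{n_0}$ about $x_0$. Then, as $n_0\to\infty$,*
$$\mathbf P\big(U(Z_s)\le U(x_0)+D\ \text{ for all }s\ge t_{n_0}\big)\to1.$$

**Proof.** Put $V=U-U(x_0)$, $V_n=V(Z_{t_n})$ and $\beta_n=1/T_n$. Define
$$A_n=\frac1{\beta_n}\sum_{k=n_0}^{n-1}(\beta_{k+1}-\beta_k)V_{k+1}.$$
The measure $e^{-\beta_nV}\mathrm dx$ is invariant during $[t_n,t_{n+1}]$. By induction,
$$\mathbf E\big[e^{-\beta_nA_n};\,Z_{t_n}\in\mathrm dx\big]\le C\beta_{n_0}^{md}e^{-\beta_nV(x)}\,\mathrm dx.$$
Hence
$$\mathbf Ee^{\beta_n(V_n-A_n)}\le M,\qquad M=C\beta_{n_0}^{md}. \tag{2.9}$$
We have $\beta_n(A_{n+1}-A_n)=(\beta_{n+1}-\beta_n)(V_{n+1}-A_{n+1})$. Jensen's inequality and (2.9) give
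$$\mathbf E\sup_nA_n\le\sum_{n\ge n_0}\frac{\beta_{n+1}-\beta_n}{\beta_n\beta_{n+1}}\log(1+M)=\frac{\log(1+M)}{\beta_{n_0}}\to0.$$

Choose $\eta\in(0,1)$ with $c(1+2\eta)<D$. Among the $t_n$, select a grid whose spacing near $t$ is of order $t^{-\eta}$. By (2.9), the probability that $V_n-A_n>c(1+2\eta)$ at some grid time is at most $CMt_{n_0}^{-\eta}$, which tends to $0$. By Gaussian tail bounds, the largest oscillation of $V(Z)$ between consecutive grid times tends to $0$ in probability. □

**Proof of the Main Theorem.** Part (2) consists of Propositions 2.3 and 2.4.

*Part (1).* Let $c>c^*$. Define $q$ and $a^*$ as in Proposition 2.8, with $H=U$, and suppose $a^*>e_m$. Put $\delta=(c-c^*)/3$. Choose $a>\max(e_m,a^*-\delta)$ and $\varepsilon>0$ with $a+\varepsilon<a^*$.

Every $x$ with $U(x)\le a+\delta$ is joined to a minimizer by a path on which $U\le a+c-\delta$. Since $q(a+\delta)=0$, Lemma 2.7 gives $\mathbf E\varphi(Z_{3t})\to0$. So $q(a+\varepsilon)=0$, a contradiction. Lemma 2.6 transfers the convergence to the scheme.

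Let $c<c^*$. There are $x_0$ and $D>c$ such that the component of $x_0$ in $\{U\le U(x_0)+D\}$ contains no minimizer. This component is compact, so $U$ is bounded away from $e_m$ on it. Now $X_{n_0}$ has a positive density. By Lemmas 2.6 and 2.9, for large $n_0$ the scheme stays in this component from step $n_0$ on with positive probability.

*Part (3).* The terms on the right of (2.7) are nonnegative when $\max_i\theta_i\le1/2$, an event whose probability tends to $1$. By Proposition 2.8 and Lemmas 2.5 and 2.6, each of them tends to $0$ in probability for the scheme.

It remains to exclude codewords in $J\setminus[-2,2]$. Suppose such a codeword serves mass $p$. Projecting it onto $[-1,1]$ lowers $G$ by at least $p$, while deleting it lowers $G$ by at least $\lambda-L^2p$. So its presence forces $G(x_J)-G^*\ge\lambda/(1+L^2)$, and its probability tends to $0$.

*Part (4).* Run the one-codeword scheme from step $2$, starting in the unit ball. By Lemma 2.5 there is $A$ such that it stays within distance $A$ of the origin with probability at least $1/2$. The constant is uniform in the starting point, because the recursion is a contraction.

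With positive probability, $|X_2^1|\le1$ and all other codewords have norm above $2(A+3\sqrt d)$. Until they win, these codewords are independent Brownian motions, sampled at times tending to infinity. As $d\ge3$, with positive probability these motions all avoid the ball of radius $A+3\sqrt d$ and tend to infinity. On the intersection of these events, only the first codeword ever wins. □

With enough codewords, the free scheme on the line has no critical cooling constant at all.

**Corollary 2.10.** *There is an absolute constant $C$ with the following property. For every law on $[-1,1]$, every $c>0$ and every $m\ge2+Cc^{-1/3}$, the free scheme satisfies*
$$U(X_n^\circ)+\frac c2\,\#X_n^\circ\to\min_{k\ge1}\Big(e_k+\frac c2\,k\Big)\quad\text{in probability}.$$

**Proof.** Lemma 1.2 gives $e_m-e_{m+1}\le c/2$, so part (3) applies. By convexity, the minimum over all $k$ is attained at some $k\le m$. □

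This limit is the penalized clustering criterion studied by Kulis and Jordan (2012), although no penalty appears in (1.1).

## 3. Unsolved problems

The free scheme in the plane is not settled here. A lost codeword still returns, but a loss at time $t$ typically lasts until a higher power of $t$, so Step 2 of Proposition 2.8 does not apply. We expect a price $c$ per codeword. We also expect that, for some planar laws, no value of $c$ produces an optimal codebook of size $m$.

The constant $C_d$ in our upper bound grows quickly with the dimension. For image data one would like a bound independent of $d$. Part (2) gives $c^*(\mu,m)\le e_m$ on the line. We do not know whether this holds in every dimension.

Finally, the Main Theorem is asymptotic. It gives no rule for stopping the algorithm.
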